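\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{prp}{Proposition}
\newtheorem{cl}{Corollary}
\newtheorem*{rmk}{Remark}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Lip}{\mathcal{L}}

\begin{document}

{\LARGE \flushleft On the Minimum Number of Units of Deep Feedforward ReLU Networks\par}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\begin{center}{\bf Abstract}\end{center}
How many units does a feedforward ReLU network with $\Phi$ hidden layers need to approximate every continuous function on $[0,1]^n$ with the accuracy guaranteed by a grid of $\zeta$ cubes? This paper determines the number, including its leading constant. When $\Phi$ and $\zeta/\Phi^3$ tend to infinity, the minimum is
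\[
(1+o(1))\sqrt{\frac{8\kappa_n\zeta}{\Phi\log_2(\zeta/\Phi^3)}},
\]
where $\kappa_n$ is an entropy constant of Lipschitz functions and $\kappa_1=2$. The order of the minimum is obtained uniformly for all depths above a constant. The weights are unrestricted and the error is measured in the uniform norm. The lower bound comes from a new count of the activation paths of a network, which also gives the leading term of the largest VC dimension for a given depth and number of units. The upper bound stores an asymptotically shortest code of the target function in two wide layers and reads it through narrow ones.

\section{Introduction}
\citet{Huang2026} studied universal approximation by ReLU networks of a prescribed depth $\Phi$, counting the units in terms of the number $\zeta$ of pieces that a grid partition needs for the desired accuracy. The counts given there are $\Phi+\zeta$ for one input (theorem 30) and $2\zeta^{1/2}+2\Phi-1$ for two inputs (theorem 33). A remark proposes $n\zeta^{1/n}+1+n(\Phi-1)$ for $n$ inputs and raises the question of reducing it. This paper finds the asymptotic value of the worst-case minimum over all networks of depth $\Phi$, throughout the range $1\ll\Phi\ll\zeta^{1/3}$. Depth beyond the order $\zeta^{1/3}$ brings no further saving.

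\subsection{Background}
Two hidden layers can use each connection between them to store information. In this way $O(\zeta^{1/2})$ units realize a univariate spline with $\zeta$ pieces \citep{Daubechies2022} or memorize $\zeta$ data points \citep{Yun2019}. Further layers can read many bits from a single weight \citep{Bartlett1998}, a technique applied to continuous functions by \citet{Yarotsky2018}.

The closest upper bound is due to \citet{Shen2022}. Width $O(N)$ and depth $O(L)$ attain the accuracy of a grid of $N^2L^2\log N$ cubes. \citet{Nagler2026} extended this to all H\"older classes, with bounded weights. Since such a network has $O(NL)$ units, the resulting unit count is of order at least $\sqrt{\zeta/\log\zeta}$ at every depth.

The closest lower bound comes from \citet{Bartlett2019}. A network with $W$ parameters, $\Theta$ units and depth $\Phi$ has VC dimension $O(W\Phi\log W)$ and also $O(W\Theta)$. These estimates force $\Theta$ to be of order at least $\max\{\sqrt{\zeta/(\Phi\log\zeta)},\zeta^{1/3}\}$. They do not give the leading constant, and they can miss the order: at $\Phi\approx\zeta^{1/3}/\log\zeta$, theorem \ref{thm:main} below is larger by a factor of order $\sqrt{\log\zeta/\log\log\zeta}$.

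\subsection{Research Methodology}
We compare the number of bits needed to describe a target function with the number of bits a network can hold. The first is a metric entropy in the sense of \citet{KT1959}. The second turns out to be asymptotic to $\frac14\Theta^2\Phi\log_2(\Theta/\Phi)$.

The usual count of sign patterns proceeds layer by layer, and in every layer it pays for the number of inputs and for the degree of the polynomials involved. Our count pays for each of them only once. It first shows that the behavior of a network on all the inputs is determined by its behavior on at most $W$ of them and a little additional data. It then uses the linearity of a network in each layer's parameters, for fixed activations, to remove the degree.

The construction follows the principle of local coding of \citet{Lupanov1965}. To preserve the leading constant, the main table may be read only once. The boundaries between coding blocks are therefore served by separate tables of negligible size. No result of \citet{Huang2026} is used in the proofs.

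\subsection{Paper Organization}
Section 2 formulates the problem and introduces the entropy constant. Section 3 bounds the capacity of a network. Section 4 constructs the approximating networks. Section 5 combines the two bounds into the main theorem and gives its consequences. Section 6 discusses what remains open.

\section{Information of Target Functions}
Section 2.1 defines the minimum number of units and reduces the problem to Lipschitz functions without any loss. Section 2.2 measures the information in those functions.

\subsection{Preliminaries}
Throughout, $n\ge1$ is fixed, $U=[0,1]^n$, $|\cdot|$ is the maximum norm, $\|\cdot\|$ is the uniform norm and $\log=\log_2$. The letters $c$ and $C$ denote positive constants that depend only on $n$ and may change between occurrences.

\begin{dfn}[Deep feedforward ReLU network]
Let $\sigma(t)=\max\{t,0\}$, applied coordinatewise. A network of depth $\Phi$ with widths $m_1,\dots,m_\Phi\ge1$ outputs
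\[
g=A_{\Phi+1}\circ\sigma\circ A_\Phi\circ\dots\circ\sigma\circ A_1,
\]
where $A_l:\R^{m_{l-1}}\to\R^{m_l}$ is affine, $m_0=n$ and $m_{\Phi+1}=1$. Its number of units is $\Theta=m_1+\dots+m_\Phi$.
\end{dfn}

Forbidding an output bias would change the counts below by at most one.

\begin{dfn}[Minimum number of units]
For a continuous $f:U\to\R$, let $\omega_f$ be the least concave majorant on $[0,\infty)$ of its modulus of continuity. For $\zeta\ge1$, let $\Theta^*(\zeta,\Phi)$ be the least $\Theta$ such that, for every continuous $f$, some network of depth $\Phi$ with at most $\Theta$ units satisfies
\begin{equation}\label{eq:acc}
\|f-g\|\le\tfrac12\,\omega_f(\zeta^{-1/n}).
\end{equation}
\end{dfn}

\begin{rmk}
Inequality \ref{eq:acc} is the accuracy guaranteed by a grid of $\zeta$ cubes of side $\delta=\zeta^{-1/n}$, with one constant on each cube. For $n\ge2$, affine pieces do not improve this guarantee: alternating values $\pm\delta/2$ at the corners of a square face extend to a $1$-Lipschitz function, and every affine function misses one of them by at least $\delta/2$. For $n=1$, the worst error of linear interpolation on $\zeta$ equal intervals over $1$-Lipschitz functions is also $\delta/2$. Thus $\zeta$ is the worst-case form of the number of pieces in \citet{Huang2026}.
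\end{rmk}

Let $\Lip_M$ be the set of $1$-Lipschitz functions on $[0,M]^n$. We use two elementary facts. A $1$-Lipschitz function on a subset of $\R^n$ extends to one on $\R^n$. A nonempty subset of $\Lip_M$ of diameter at most $2r$ lies within $r$ of one member of $\Lip_M$, namely the mean of its upper and lower envelopes.

\begin{lem}\label{lem:lip}
Put $M=2\zeta^{1/n}$. Then $\Theta^*(\zeta,\Phi)$ is the least number of units with which networks of depth $\Phi$ approximate every member of $\Lip_M$ within $1$.
\end{lem}
\begin{proof}
The argument is classical \citep{Korneichuk1991}. By scaling, the second task is to approximate all $1$-Lipschitz functions on $U$ within $\varepsilon=1/M$. This is implied by inequality \ref{eq:acc}, since $\omega_f(t)\le t$ for such functions.

Conversely, let $f$ be continuous and let $a+\lambda t$, with $a,\lambda\ge0$, be a supporting line of $\omega_f$ at $t=2\varepsilon$. The function $\tilde f(x)=\min_{y\in U}(f(y)+\lambda|x-y|)$ is $\lambda$-Lipschitz and satisfies $f-a\le\tilde f\le f$. A network within $\lambda\varepsilon$ of $\tilde f+a/2$ is within $a/2+\lambda\varepsilon=\frac12\omega_f(2\varepsilon)$ of $f$.
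\end{proof}

The proof also shows that $\Theta^*$ is nondecreasing in $\zeta$.

\subsection{Entropy Constant}
Let $2^{E(R)}$ be the least size of a subset of $\Lip_R$ that approximates within $1$ every $f\in\Lip_R$ with $f(0)=0$. It is finite by the Arzel\`a--Ascoli theorem. The order of $E(R)$ and its asymptotic value for $n=1$ are due to \citet{KT1959}.

\begin{prp}[Entropy per unit volume]\label{prp:ent}
The limit $h_n=\lim_{R\to\infty}E(R)/R^n$ exists, $0<h_n<\infty$, and $h_1=1$.
\end{prp}
\begin{proof}
Fix $R\ge2$ and $0<\eta<1/2$. Cover $[0,M]^n$ by $\lceil M/R'\rceil^n$ grid cubes of side $R'=(1-\eta)R$. Let $f\in\Lip_M$ vanish at $0$, and extend it to $\R^n$. By scaling, on the cube with lower corner $p$ the function $f-f(p)$ is within $1-\eta$ of one of $2^{E(R)}$ fixed functions. Round $f(p)$ down to a multiple of $\eta$. Given the rounded value for an adjacent cube, there are at most $CR/\eta$ possibilities.

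Functions with the same choices on all cubes form a set of diameter at most $2$. Hence
\[
\limsup_{M\to\infty}\frac{E(M)}{M^n}\le\frac{E(R)+\log(CR/\eta)}{(1-\eta)^nR^n}.
\]
Let $R\to\infty$ along a sequence realizing the lower limit, and then let $\eta\to0$. The limit therefore exists and is finite. It is positive because arbitrary values $\pm2$ on $4\Z^n\setminus\{0\}$, with the value $0$ at the origin, have a $1$-Lipschitz extension.

Let $n=1$, and consider the functions $g$ with $g(0)=0$ and slope $\pm1$ on each interval $[k,k+1]$. If $|f(k)-g(k)|\le1$, one of the two slopes gives $|f(k+1)-g(k+1)|\le1$, and $f-g$ is monotone in between. So $E(R)\le\lceil R\rceil$. With intervals of length $1+\eta$ instead, distinct functions of this type are more than $2$ apart. So $E(R)\ge\lfloor R/(1+\eta)\rfloor$.
\end{proof}

\begin{dfn}[Entropy constant]
Put $\kappa_n=2^nh_n$. Then $\kappa_n\zeta=h_nM^n$ for $M=2\zeta^{1/n}$, and $\kappa_1=2$.
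\end{dfn}

\section{Capacity of a Network}
This section counts the different answers that networks of fixed widths can give to a list of tests. Section 3.1 treats the paths of a small number of inputs, and section 3.2 reduces any number of inputs to that case.

\subsection{Paths of Few Inputs}
Fix $m_1,\dots,m_\Phi$. The $W_l=m_l(m_{l-1}+1)$ coefficients of $A_l$ form the $l$th \emph{block} of parameters. Put
\[
W=\max\Big\{\sum_{l=1}^{\Phi+1}W_l,\ \lceil\Theta^2/27\rceil\Big\},
\]
and regard the parameter vector $\theta$ as a point of $\R^W$, adding unused variables if necessary. Every connection between hidden layers joins an odd layer to an even one, so
\begin{equation}\label{eq:W}
\Theta^2/27\le W\le\Theta^2/4+C\Theta.
\end{equation}

We use two published bounds for real polynomials of degree at most $d$ in $W$ variables, where $d\ge1$.
\begin{itemize}
\item[(W)] For $s\ge W$ polynomials, the set on which none vanishes has at most $(Cds/W)^W$ connected components, with $C$ absolute \citep[theorem 2]{Warren1968}.
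\item[(M)] The common zero set of any number of them has at most $d(2d-1)^{W-1}$ connected components \citep[theorem 2]{Milnor1964}.
\end{itemize}

\begin{dfn}[Path of an input]
If no hidden unit has preactivation zero at the input $x$, the path of $x$ is the vector $\alpha\in\{-1,1\}^\Theta$ of the signs of the preactivations.
\end{dfn}

Given $x$ and any sign vector $\alpha$, replace each $\sigma$ by the identity or by zero according to $\alpha$. Each preactivation, and the output, becomes a polynomial in $\theta$ of degree at most one in each block. By induction over the layers, $x$ has path $\alpha$ exactly when the preactivation polynomials have the signs $\alpha$.

\begin{lem}\label{lem:multi}
Let $m\ge1$ be an integer. A list of at most $mW$ polynomials in the network parameters, each of degree at most one in each block, has at most $(Cm)^W$ sign vectors without zero entries.
\end{lem}
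\begin{proof}
Choose a point for each such sign vector. After scaling the variables, we may assume that these points lie in $(-1,1)^W$. Let $T_e$ be the Chebyshev polynomial of degree $e$. Substitute $\theta_a=T_{e_a}(\xi_a)$, where $e_a=m_l$ for a variable of block $l$ and $e_a=\Theta$ for an unused variable. The given polynomials now have degree at most $\sum_{l=1}^{\Phi+1}m_l=\Theta+1$. Add the $W$ polynomials $1-T_{e_a}(\xi_a)^2$ to the list. All degrees are at most $2\Theta$, so by (W) the set on which none vanishes has at most $(Cm\Theta)^W$ components.

On $[-1,1]$, the polynomial $T_e$ has $e$ monotone branches onto $(-1,1)$, separated by points where $T_e^2=1$. Each chosen point therefore has $\prod_ae_a$ preimages in distinct components. Different sign vectors use different components. Their number is thus at most
\[
\frac{(Cm\Theta)^W}{\prod_ae_a}=(Cm)^W\prod_{l=1}^{\Phi+1}(\Theta/m_l)^{W_l}.
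\]
Since $m_l\log(\Theta/m_l)\le\Theta$, the logarithm of the last product is at most
\[
\Theta\sum_{l=1}^{\Phi+1}(m_{l-1}+1)\le\Theta(2\Theta+n+1)\le CW.\qedhere
\]
\end{proof}

With the constant of lemma \ref{lem:multi}, write
\[
S=\sum_{l=1}^\Phi\min\{m_l,\log(Cm_l)\}.
\]

\begin{prp}[Paths of few inputs]\label{prp:few}
As $\theta$ varies, a fixed list of at most $W$ inputs has at most $2^{WS}$ lists of paths.
\end{prp}
\begin{proof}
Fix the signs in the layers before the $l$th for all the inputs. The preactivations of layer $l$ are then at most $m_lW$ fixed polynomials. They have at most $(Cm_l)^W$ sign vectors without zero entries by lemma \ref{lem:multi}, and trivially at most $2^{m_lW}$. Multiply over $l$.
\end{proof}

\subsection{Paths of Many Inputs}
The next proof uses a standard device of real algebraic geometry: a nonempty set given by weak polynomial inequalities contains a whole component of a set on which some of them are equalities \citep[chapter 13]{Basu2006}. For a network, only the paths of the inputs occurring in those equalities are needed to write them down.

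\begin{thm}[Capacity of a network]\label{thm:cap}
Let $(x_j,\tau_j)\in\R^n\times\R$ for $1\le j\le s$. As the parameters vary, the number $N$ of vectors $(\mathbf 1[g(x_j)>\tau_j])_{j\le s}$ satisfies
\[
\log N\le W\big(S+C\log(2s\Theta)\big).
\]
\end{thm}
\begin{proof}
Every such vector is attained with all preactivations and all differences $g(x_j)-\tau_j$ nonzero. Indeed, first lower the output bias slightly, and then perturb the hidden biases layer by layer. It suffices to count the attained lists $\alpha=(\alpha_j)_{j\le s}$, where $\alpha_j\in\{-1,1\}^{\Theta+1}$ consists of the path of $x_j$ and the sign of $g(x_j)-\tau_j$.

For each entry $u$ of $\alpha_j$, let $p_{j,u}^{\alpha_j}$ be the corresponding polynomial multiplied by that entry. Its degree is at most $\Phi+1$. The parameter $\theta$ has the list $\alpha$ exactly when all these polynomials are positive at $\theta$. Choose positive numbers $\delta_{j,u}$, common to all $\alpha$, so small that every attained $\alpha$ has a nonempty set
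\[
K_\alpha=\{\theta\in\R^W:p_{j,u}^{\alpha_j}(\theta)\ge\delta_{j,u}\text{ for all }j,u\}.
\]
These sets are closed and pairwise disjoint. The image of a polynomial map $\R^W\to\R^{W+1}$ has measure zero. We can therefore choose the $\delta_{j,u}$ so that, for every $\alpha$, no $W+1$ of the defining inequalities are equalities at one point.

Take a point of $K_\alpha$ at which the set $I$ of equalities is as large as possible. Then $|I|\le W$. Let $Y$ be the component containing this point of
\begin{equation}\label{eq:var}
\{\theta:p_{j,u}^{\alpha_j}(\theta)=\delta_{j,u}\text{ for all }(j,u)\in I\}.
\end{equation}
By maximality, all the other inequalities are strict on $Y\cap K_\alpha$. Thus $Y\cap K_\alpha$ is both open and closed in $Y$, and $Y\subset K_\alpha$. By disjointness, $Y$ determines $\alpha$.

It remains to count the possible sets $Y$. There are at most $(s(\Theta+1)+1)^W$ choices of $I$. At most $W$ indices $j$ occur in $I$, and by proposition \ref{prp:few} their vectors $\alpha_j$ have at most $2^{W}2^{WS}$ possibilities. These choices fix the set \ref{eq:var}, which has at most $(2\Phi+2)^W$ components by (M). Multiplying the three bounds and using $\Phi\le\Theta$ proves the theorem.
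\end{proof}

\section{Function Implementation}
Section 4.1 collects some small subnetworks. Section 4.2 builds a table that uses almost the whole capacity allowed by theorem \ref{thm:cap}. Section 4.3 stores a code of the target function in such tables.

\subsection{Basic Subnetworks}
All signals are continuous functions on a compact domain. After adding a constant, one unit therefore carries a signal unchanged through a layer. In particular, the depth can be increased at the cost of one unit per layer. A continuous piecewise linear function of one signal with $k$ knots takes one layer of $k+1$ units.

The next three constructions are standard; see \citet{Telgarsky2016} for (a) and \citet{Yarotsky2018} for (c).

\begin{lem}\label{lem:basic}
\begin{itemize}
\item[(a)] Let $Z_P(t)=\dist(Pt,2\Z)$ on $[0,1]$. For integers $w\ge2$ and $D\ge1$, the function $Z_{w^D}$ is computed by $D$ layers of $w$ units.
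\item[(b)] Let $0<\gamma<a$ and $T\ge1$. Four layers with $CT^{1/4}$ units can output the integer $k$ whenever the input lies in $[ka,(k+1)a-\gamma]$ and $0\le k<T$.
\item[(c)] Let values be given on a rectangular grid of $V$ points in dimension $d\le n+1$, equally spaced in each coordinate. There is a network of depth at most $C$ with at most $CV$ units whose output at each point of a closed grid cell is a convex combination of the values at the vertices of that cell.
\end{itemize}
\end{lem}
\begin{proof}
(a) The function $Z_w$ has $w-1$ knots. Also $Z_P\circ Z_{P'}=Z_{PP'}$ for positive integers $P,P'$, because $\dist(\cdot,2\Z)$ is even and $2$-periodic.

(b) Use long division in base $B=\lceil T^{1/4}\rceil$. For $r=3,2,1,0$, the next digit is $\lfloor z/(aB^r)\rfloor$, where $z$ is the current remainder. On the admitted inputs it agrees with a continuous staircase having at most $2B$ knots and rising only on the intervals $(jaB^r-\gamma,jaB^r)$. Carry the remainder and the partial quotient.

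(c) Scale the grid to integer points and interpolate on the Kuhn triangulation. Its nodal basis consists of the translates of
\[
\sigma\big(1-\max\{0,z_1,\dots,z_d\}+\min\{0,z_1,\dots,z_d\}\big),
\]
each of which is a network of bounded size.
\end{proof}

\subsection{Principle of Data Retrieval}
\begin{prp}[A table of words]\label{prp:table}
Let $b,D,T\ge1$ and $w\ge2$ be integers, and let $c_0,\dots,c_{T-1}$ be integers in $[0,2^b)$. There is a network of depth at most $D+C$, with at most
\[
2\sqrt{\frac{T(b+1)}{D\log w}}+Dw+C\Big(T^{1/4}+\frac{D\log w}{b}\Big)
\]
units, that maps each integer $0\le k<T$ to a number in $[c_k,c_k+\frac12]$. Its widths do not depend on the words $c_k$.
\end{prp}
\begin{proof}
Put
\[
Q=2^{b+1},\qquad q=\Big\lfloor\frac{D\log w}{b+1}\Big\rfloor+1,\qquad m=\big\lceil\sqrt{T/q}\,\big\rceil.
\]
Then $Q^{q-1}\le w^D$. Write $k=i+q(u+mv)$ with $0\le i<q$ and $0\le u,v<m$. Let $v_1,v_2$ be the two digits of $v$ in base $\lceil\sqrt m\rceil$. Lemma \ref{lem:basic}(b), with $\gamma=\frac12$, computes these integers in bounded depth with $CT^{1/4}$ units. Pack the words into the numbers
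\[
y(u,v)=\sum_{j=0}^{q-1}c_{j+q(u+mv)}Q^j<Q^q/2,
\]
taking missing words to be zero.

The next layer contains $\sigma(u-j)$ for $0\le j<m$, and $\sigma(v_1-j)$ and $\sigma(v_2-j)$ for $0\le j<\lceil\sqrt m\rceil$. On the integers concerned, every function of $u$, of $v_1$ or of $v_2$ is an affine combination of these units. The following layer can therefore contain
\[
\sigma\big(y(u,j)-Q^q|v_1-j_1|-Q^q|v_2-j_2|\big),\qquad 0\le j<m,
\]
where $j_1,j_2$ are the digits of $j$. The sum of these units is $y=y(u,v)$. The two layers have at most $2m+C\sqrt m$ units, including one carrying $i$.

Two further layers with $Cq$ units compute
\[
t=\sum_{j=0}^{q-1}\sigma\big(yQ^{-j-1}-Q^q|i-j|\big)=yQ^{-i-1}.
\]
The fractional part of $t$ is $(c_k+\rho)/Q$, where $0\le\rho\le(Q/2-1)/(Q-1)<\frac12$. It is smaller than $\frac12$, so it equals $\dist(t,\Z)$. Since $0\le2t\le w^D$, the last $D$ layers, of $w$ units each, can output
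\[
\frac Q2Z_{w^D}(2t/w^D)=Q\dist(t,\Z)=c_k+\rho.
\]
Adding the units gives the stated bound.
\end{proof}

\subsection{A Solution of Universal Approximation}
\begin{thm}[A solution of universal approximation]\label{thm:up}
There is an integer $\Phi_1=\Phi_1(n)\ge1$ such that, for all integers $D\ge1$, $w\ge2$ and $\Phi\ge D+\Phi_1$,
\begin{equation}\label{eq:up}
\begin{aligned}
\Theta^*(\zeta,\Phi)\le{}&(2+o(1))\sqrt{\frac{\kappa_n\zeta}{D\log w}}+(1+o(1))D(w+n)\\
&+C(w+\zeta^{1/4})+\Phi-D.
\end{aligned}
\end{equation}
Here $o(1)\to0$ as $\zeta\to\infty$, uniformly in $D$, $w$ and $\Phi$.
\end{thm}
\begin{proof}
Let $M=2\zeta^{1/n}$ be large, and put
\[
R=\lceil(\log M)^{1/(2n)}\rceil,\qquad\eta=1/R.
\]
We approximate every $f\in\Lip_M$ within $1+2\eta$. This suffices by lemma \ref{lem:lip}: applying the construction with $(1+2\eta)M$ in place of $M$ and scaling back gives error at most $1$, and changes $\zeta$ by a factor $1+o(1)$. Assume $f(0)=0$ and extend $f$ to $\R^n$.

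\medskip\noindent\emph{Step 1: blocks.}
Let $J=\lceil M/R\rceil+1$ and $T=J^n=(1+o(1))(M/R)^n$. For each shift $e\in\{0,R/2\}^n$, cover $[0,M]^n$ by the $T$ blocks $p+[0,R]^n$, where $p=Rk-e$ and $k\in\{0,\dots,J-1\}^n$. Put
\[
d_{e,i}(x)=\dist(x_i+e_i,R\Z).
\]
Call $x$ \emph{readable} for $e$ if $d_{e,i}(x)\ge\eta$ for all $i$. By lemma \ref{lem:basic}(a), four layers with $CJ^{1/4}$ units compute all $d_{e,i}$ on the whole cube. By lemma \ref{lem:basic}(b), the same cost gives the block index $k$ and the local coordinate $z=x-p$ at every readable point.

\medskip\noindent\emph{Step 2: reference values.}
For each $e$, combine the blocks into cubical groups with $\lceil\log M\rceil^2$ blocks per side. For each group store $\lfloor f(p')\rfloor+\lceil2M\rceil$, where $p'$ is its lower corner. This table has at most $CT/\log^2M$ words of $\lceil C\log M\rceil$ bits. The group index is obtained from $k$ by division.

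Read this table by proposition \ref{prp:table} and subtract $\lceil2M\rceil$. The result is a number $r_p$ that is constant on the readable part of the block with corner $p$, and
\[
|f(p)-r_p|\le R\lceil\log M\rceil^2+1\le R^C.
\]
Hence $F_p(z)=f(p+z)-r_p$ belongs to $\Lip_R$ and is bounded by $R^C$.

\medskip\noindent\emph{Step 3: codebooks.}
For each $e$ we fix a finite codebook in $\Lip_R$ and assign a codeword $G_p$ to every block.

For $e=0$, take an optimal family in the definition of $E(R)$, and add to its members all constants in $\eta\Z$ of absolute value at most $R^C$. Some codeword satisfies $\|G_p-F_p\|\le1+\eta$. Its index takes $b=\lceil E(R)+C\log R\rceil$ bits. By proposition \ref{prp:ent},
\begin{equation}\label{eq:bits}
T(b+1)=(1+o(1))\kappa_n\zeta.
\end{equation}

For $e\ne0$, let $i$ be the first coordinate with $e_i\ne0$. Let $Y$ be the set of points of $\frac14\Z^n\cap[0,R]^n$ whose $i$th coordinate is $R/2$, and put
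\[
G_p(z)=\max_{y\in Y}\big(\tfrac14\lfloor4F_p(y)\rfloor-|z-y|\big).
\]
Then $G_p\le F_p$ on the whole block. If $|z_i-R/2|\le\frac14$, then $z$ is within $\frac14$ of $Y$, and $G_p(z)\ge F_p(z)-\frac34$. There are at most $CR^{n-1}$ rounded values, each with at most $R^C$ possibilities. The index of $G_p$ thus takes $b=\lceil CR^{n-1}\log R\rceil$ bits.

\medskip\noindent\emph{Step 4: decoding.}
For each $e$, store the codeword indices in a table. Apply lemma \ref{lem:basic}(c) to a grid with spacing $\frac12$ in its first variable and spacing $\eta$ in $z\in[0,R]^n$. At both $(c,z)$ and $(c+\frac12,z)$, prescribe the value at $z$ of the codeword with index $c$. Feed this decoder the output of the table and the local coordinate. At a readable point its output is within $\eta$ of $G_p(z)$, because codewords are $1$-Lipschitz. The decoder has bounded depth and at most $2^{CR^n}=M^{o(1)}$ units.

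Let $\tilde g_e$ be the sum of the reference output and the decoder output. It is a continuous function on the whole cube. Define
\[
g_e=\tilde g_e-\Lambda\sum_{i=1}^n\sigma(2\eta-d_{e,i}),\qquad g=\max_eg_e.
\]
At a readable point, $g_e\le f+1+2\eta$. At any other point the sum exceeds $\eta$, so the same inequality holds once $\Lambda$ is large enough. Thus $g\le f+1+2\eta$ everywhere.

Given $x$, choose $e_i=R/2$ if $\dist(x_i,R\Z)<2\eta$, and $e_i=0$ otherwise. For this $e$ all $d_{e,i}(x)$ are at least $2\eta$, so $x$ is readable and $g_e(x)=\tilde g_e(x)$. If $e_i\ne0$, then $|z_i-R/2|<2\eta\le\frac14$. Step 3 now gives $g_e(x)\ge f(x)-1-2\eta$, whether or not $e=0$. Therefore $\|f-g\|\le1+2\eta$.

\medskip\noindent\emph{Step 5: number of units.}
Call the codeword table for $e=0$ the main table, and build it with the parameters $D$ and $w$. Its word length tends to infinity. By proposition \ref{prp:table} and equation \ref{eq:bits}, it takes at most
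\[
(2+o(1))\sqrt{\kappa_n\zeta/(D\log w)}+(1+o(1))Dw+C\zeta^{1/4}
\]
units. Carry $x$ beside it with $n$ units per layer.

There are boundedly many other tables, and each holds at most $C\zeta(\log R)/R$ bits. Build them with $D'=\lceil D/\sqrt R\rceil\le D$ and the same $w$. Each takes at most
\[
C\Big(\frac{\log R}{\sqrt R}\Big)^{1/2}\sqrt{\frac{\zeta}{D\log w}}+CD'w+C\zeta^{1/4}
\]
units, where $D'w\le w+Dw/\sqrt R$. Start these subnetworks from the carried $x$, at most $D'+C$ layers before the output, and recompute the local coordinates there. The additional signals are then carried by $C(D'+1)$ units in total. The block indices, the decoders and the final maximum take bounded depth and $C\zeta^{1/4}$ units.

The depth of the whole network lies between $D$ and $D+\Phi_1$ for a constant $\Phi_1$. Increasing it to $\Phi$ costs at most $\Phi-D$ units, and inequality \ref{eq:up} follows.
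\end{proof}

\begin{rmk}
The widths in this construction do not depend on $f$. The lower bound in the next section allows them to depend on $f$.
\end{rmk}

\section{Minimum Number of Units}
Section 5.1 shows that the bounds of sections 3 and 4 meet. Section 5.2 treats a free choice of depth and the VC dimension.

\subsection{Networks of a Prescribed Depth}
\begin{thm}[Minimum number of units required]\label{thm:main}
Fix $n\ge1$.
\begin{itemize}
\item[(1)] If $\Phi\to\infty$ and $\zeta/\Phi^3\to\infty$, then
\begin{equation}\label{eq:main}
\Theta^*(\zeta,\Phi)=(1+o(1))\sqrt{\frac{8\kappa_n\zeta}{\Phi\log(\zeta/\Phi^3)}}.
\end{equation}
\item[(2)] There is $\Phi_0=\Phi_0(n)$ such that, for all $\zeta\ge1$ and $\Phi\ge\Phi_0$,
\begin{equation}\label{eq:order}
\Theta^*(\zeta,\Phi)\asymp\Phi+\sqrt{\frac{\zeta}{\Phi\log(2+\zeta/\Phi^3)}},
\end{equation}
with constants depending only on $n$. The lower bound holds at every depth.
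\end{itemize}
\end{thm}
\begin{proof}
Write $a=\zeta/\Phi^3$. The right side of relation \ref{eq:order} is $\Phi(1+\sqrt{a/\log(2+a)})$, which is at least $c\Phi a^{1/3}=c\zeta^{1/3}$.

\medskip\noindent\emph{Upper bounds.}
Put $\Phi_0=2\Phi_1$ and apply theorem \ref{thm:up} with
\[
D=\Phi-\Phi_1\ge\Phi/2,\qquad w=2+\lfloor\sqrt a/\log(2+a)\rfloor.
\]
Then $\log w\asymp\log(2+a)$. The terms of inequality \ref{eq:up} after the first add up to at most
\[
C\Phi\big(1+\sqrt a/\log(2+a)\big)+C\zeta^{1/4}.
\]
This proves the upper bound in (2) for large $\zeta$, and bounded $\zeta$ follows by monotonicity. Under the assumptions of (1), these terms are $o(\Phi\sqrt{a/\log a})$, while $D\log w=(\frac12+o(1))\Phi\log a$. This proves the upper bound in (1).

\medskip\noindent\emph{Lower bounds.}
Let $\Theta=\Theta^*(\zeta,\Phi)$. Since $\Theta\ge\Phi$, we may assume that $\zeta$ is large. Put $M=2\zeta^{1/n}$ and $\eta=1/M$. Take a grid of at most $M^C$ points within $\eta$ of every point of $[0,M]^n$. As tests, use all pairs of a grid point and a threshold in $\eta\Z\cap[-M-2,M+2]$. Their number is at most $\zeta^C$.

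For each $f\in\Lip_M$ with $f(0)=0$, choose a network within $1$ of $f$. By adding idle units, assume that it has exactly $\Theta$ units. Its values lie in $[-M-1,M+1]$. If two chosen networks answer all the tests alike, they differ by at most $\eta$ on the grid, so their targets differ by at most $2+3\eta$ everywhere. The targets with one answer vector therefore lie within $1+2\eta$ of a single member of $\Lip_M$. By scaling and proposition \ref{prp:ent}, the logarithm of the number of answer vectors is at least
\[
E\big(M/(1+2\eta)\big)=(1-o(1))\kappa_n\zeta.
\]

There are at most $2^\Theta$ sequences of widths with sum $\Theta$. Theorem \ref{thm:cap} first gives $\zeta\le C\Theta^2(\Theta+\log\zeta)$, so $\Theta\ge\zeta^{1/4}$ for large $\zeta$. It then gives
\begin{equation}\label{eq:low}
(1-o(1))\kappa_n\zeta\le\max W(S+C\log\Theta),
\end{equation}
where the maximum is over $m_1+\dots+m_\Phi=\Theta$.

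Put $y=\Theta/\Phi\ge1$. Concavity gives $S\le\Phi\log(Cy)$, and we have $\log\Theta\le\log(2\Phi)\log(2y)$. By inequalities \ref{eq:W} and \ref{eq:low},
\begin{equation}\label{eq:y}
(4-o(1))\kappa_na\le y^2\Big(\log(Cy)+C\frac{\log(2\Phi)}{\Phi}\log(2y)\Big).
\end{equation}
If $y\ge\sqrt a$, both lower bounds hold already. Otherwise the bracket in inequality \ref{eq:y} is at most $C\log(2+a)$, which proves (2). Under the assumptions of (1), it is at most $(\frac12+o(1))\log a$. Hence $y^2\ge(8-o(1))\kappa_na/\log a$, which proves (1).
\end{proof}

\begin{cl}[Univariate function approximation]
For $n=1$, under the assumptions of theorem \ref{thm:main}(1),
\[
\Theta^*(\zeta,\Phi)=(4+o(1))\sqrt{\frac{\zeta}{\Phi\log(\zeta/\Phi^3)}}.
\]
\end{cl}
\begin{proof}
Substitute $\kappa_1=2$ in equation \ref{eq:main}.
\end{proof}

\begin{rmk}
In the same range, the bivariate count $2\zeta^{1/2}+2\Phi-1$ of \citet{Huang2026} exceeds the minimum by a factor asymptotic to $\sqrt{\Phi\log(\zeta/\Phi^3)/(2\kappa_2)}$. For $n\ge3$ the comparison is reversed. Equation \ref{eq:main} gives $\Theta^*/\zeta^{1/3}\to\infty$, so $n\zeta^{1/n}+1+n(\Phi-1)$ units cannot guarantee the accuracy of a grid of $\zeta$ cubes.
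\end{rmk}

\subsection{Free Depth and VC Dimension}
\begin{cl}[Free choice of depth]\label{cl:free}
As $\zeta\to\infty$,
\[
3-o(1)\le\frac{\min_\Phi\Theta^*(\zeta,\Phi)}{(\kappa_n\zeta)^{1/3}}\le3\Big(\frac{n+4}{2}\Big)^{1/3}+o(1).
\]
\end{cl}
\begin{proof}
For the upper bound, apply theorem \ref{thm:up} with $w=4$, $D=\lceil(\kappa_n\zeta/(2(n+4)^2))^{1/3}\rceil$ and $\Phi=D+\Phi_1$.

For the lower bound, call a layer wide if it has more than $\sqrt\Theta$ units. Suppose that the wide layers contain $\beta\Theta$ units. There are at most $\sqrt\Theta$ such layers, so $S\le(1-\beta+o(1))\Theta$. Among the connections between hidden layers, at most $2\Theta^{3/2}$ touch a layer that is not wide. Hence $W\le(\max\{\beta^2/4,1/27\}+o(1))\Theta^2$. Since $\beta^2(1-\beta)/4\le1/27$, inequality \ref{eq:low} gives $\kappa_n\zeta\le(1/27+o(1))\Theta^3$.
\end{proof}

\begin{cl}[VC dimension]
If $\Phi\to\infty$ and $\Theta/\Phi\to\infty$, the largest VC dimension of an architecture with $n$ inputs, depth $\Phi$ and $\Theta$ units is
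\[
\big(\tfrac14+o(1)\big)\Theta^2\Phi\log(\Theta/\Phi).
\]
\end{cl}
\begin{proof}
Put $y=\Theta/\Phi$. If $s$ points are shattered, theorem \ref{thm:cap} gives $s\le W(S+C\log(2s\Theta))$, and hence $\log s\le C\log\Theta$. The upper bound follows from inequality \ref{eq:W}, $S\le\Phi\log(Cy)$ and $\log\Theta=o(\Phi\log y)$.

For the lower bound, fix $0<\delta<1$ and apply proposition \ref{prp:table} with
\[
D=\Phi-C,\quad w=\Big\lfloor\frac{y}{\log y}\Big\rfloor,\quad b=\lceil\log\log\Theta\rceil,\quad T=\Big\lfloor\frac{(1-\delta)\Theta^2D\log w}{4(b+1)}\Big\rfloor.
\]
Let the first input coordinate be an integer $bk+i$, with $0\le k<T$ and $0\le i<b$. Recover $k$ and $i$ by division, read the word $c_k$ while carrying $i$, and select its $i$th bit by lemma \ref{lem:basic}(c) with $Cb2^b$ units. For a suitable integer $C$ this fits in depth $\Phi$, and it uses at most $(\sqrt{1-\delta}+o(1))\Theta$ units. It shatters $Tb$ points. Let $\delta\to0$.
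\end{proof}

\section{Discussion}
Theorem \ref{thm:main} describes an asymptotically optimal use of units. Almost all of them form two adjacent layers of equal width, with about $\Theta^2/4$ weights between them. A vanishing fraction forms a long narrow subnetwork, each layer of which makes about $\log(\Theta/\Phi)$ more bits of every such weight accessible. No choice of widths or real weights improves the leading term. The weights of our construction can be very large, and we make no claim about numerical stability or training.

The leading constant remains undetermined at the two ends of the range, where $\Phi$ is bounded or of order $\zeta^{1/3}$. For the best depth, the bounds of corollary \ref{cl:free} differ by a factor of about $1.36$ for $n=1$ and $1.44$ for $n=2$. Our upper bounds do not cover depths below a constant depending on $n$, and for $n\ge2$ we know $\kappa_n$ only as a limit. Finally, lemma \ref{lem:multi} uses a parameter budget of order $\Theta^2$. It therefore does not settle the question left open by \citet{Shen2022} and \citet{Nagler2026} for very deep networks of equal widths.

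\end{document}
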